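\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cU}{\mathcal U}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\bM}{\mathbf M}
\newcommand{\bv}{\mathbf v}
\newcommand{\sB}{\mathsf B}
\newcommand{\sC}{\mathsf C}
\newcommand{\sK}{\mathsf K}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Lip}{Lip}
\allowdisplaybreaks

\title{\bf Minimax Generative Transport\\ with Fully Trained ReLU Networks}
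\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data on a low-dimensional manifold can be generated in one step by a map from a
latent space. The MAGT method of Tian and Shen fits this map by denoising score
matching at a single noise level. Their minimax theorem requires density
smoothness $\eta>2$, dimension $d>2$, and a spline class localized around a
pilot estimate; fully trained ReLU transports were left open. We add a
finite-difference penalty to the same loss and minimize globally over ReLU
networks of any depth and any width above a polynomial in the sample size $n$.
The fitted law attains the minimax $W_2$ rate $n^{-(\eta+1)/(2\eta+d)}$, with no
logarithmic factor, for every $\eta>0$ and $d\ge3$. The rates for $d=2$ and
$d=1$ are $(\log n/n)^{1/2}$ and $n^{-1/2}$. No pilot, bound on the weights, or
injectivity constraint is used, and the true support need not have positive
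reach. The penalty weight can be $n^{-A}$ for any fixed $A\ge7$, whereas weight
zero leaves an error of order at least $n^{-1/d}$. The guarantee extends to the
finite-anchor loss.
\end{abstract}

\section{Introduction}

A one-step generator turns a latent draw into a sample with a single network
evaluation. When the latent dimension is smaller than the ambient dimension,
its law is singular and cannot be fitted by ordinary likelihood. Adversarial
training handles this with a critic. \citet{TS} instead convolve the data and
the generated law with a Gaussian and match their scores at that one noise
level. They call the method Manifold-Aligned Generative Transport (MAGT).

Their main result, Theorem~2 of \citet{TS}, gives the minimax $W_2$ rate
$n^{-(\eta+1)/(2\eta+d)}$ when the true transport is a regular embedding of
smoothness $\eta+1$, with $\eta>2$ and $d>2$. The estimator uses two pilot
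samples to estimate the density and the support. It then minimizes the score
loss in a shrinking neighborhood of these estimates, over spline coordinates
realized by rectified power units (RePU). The experiments in that paper use
ordinary ReLU networks, and its discussion lists the sharp rate for
unrestricted, fully trained ReLU transports as an open problem.

We address this problem for overparameterized networks. Without regularization
the answer is negative, because the loss drives the generated law to the
empirical measure. With a roughness penalty of arbitrarily small polynomial
weight, the answer is positive. The fitted network then nearly interpolates the
smoothed empirical law, and the penalty chooses among the interpolants. The
analysis uses no covering numbers of the network class, Hessians, or
first-order conditions.

The paper makes three contributions.
\begin{enumerate}
\item \textbf{Transfer.} Theorem~\ref{thm:transfer} is a deterministic bound on
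the unsmoothed $W_2$ error in terms of the empirical score loss and the
roughness of a candidate. The candidate need not be continuous, injective, or
known to lie near the truth.
\item \textbf{Rate.} Theorem~\ref{thm:main} gives the minimax rate for the
global penalized ReLU estimator. It extends the range $\eta>2$ to $\eta>0$,
includes $d=1,2$, and bounds the second moment of the error. For $d=2$ our upper
and lower bounds differ by $\sqrt{\log n}$. Proposition~\ref{prop:memorize}
shows that the penalty cannot be dropped.
\item \textbf{Computation.} Proposition~\ref{prop:anchor} gives the same rate
for the loss computed from one draw of polynomially many anchors and
corruptions, with all network parameters trained.
\end{enumerate}

Section~\ref{sec:method} describes the loss, the penalty, and related
estimators. Section~\ref{sec:theory} states the results, and
Section~\ref{sec:discussion} discusses their limits. All proofs are in the
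supplementary appendix.

\section{MAGT with a roughness penalty}\label{sec:method}

\subsection{Score matching and generator}

Let $\cU\subset\R^{d_0}$ be a compact, connected, smooth $d$-dimensional
manifold without boundary, and let $\pi$ be a probability law on $\cU$. We also
write $\pi$ for its density with respect to volume. A bounded Borel map
$h:\cU\to\R^D$ generates $P_h=h_\#\pi$. Fix a noise variance $\tau=\sigma^2$,
let $\phi_\tau$ be the $\mathcal N(0,\tau I_D)$ density, and put
$p_h=\phi_\tau*P_h$. For independent $U\sim\pi$ and $Z\sim\mathcal N(0,I_D)$,
\begin{equation}\label{eq:score}
 \nabla\log p_h(y)=\frac{\mu_h(y)-y}{\tau},\qquad
 \mu_h(y)=\E\{h(U)\mid h(U)+\sigma Z=y\}.
\end{equation}

\paragraph*{Training loss.}
Given observations $X_1,\dots,X_n$, the MAGT loss is
\[
 L_n(h)=\frac1{n\tau^2}\sum_{i=1}^n\E_Z\,|\mu_h(X_i+\sigma Z)-X_i|^2 .
\]
In the notation of \citet{TS}, this is $(1-t)L_{n,t}(h)$ with
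$t=\tau/(1+\tau)$. Let $P_n$ be the empirical measure and $p_n=\phi_\tau*P_n$.
By the identity of \citet{Vincent}, $L_n(h)$ differs by a term independent of
$h$ from the Fisher divergence
\[
 \cJ_n(h)=\int|\nabla\log p_n-\nabla\log p_h|^2\,p_n .
\]

\subsection{Finite-difference penalty}

Fix finitely many smooth charts $\kappa_m:\R^d\to\cU$ and a smooth partition of
unity $(\chi_m)$ compactly supported in their images. Write
$h^{[m]}=(\chi_mh)\circ\kappa_m$ and $\Delta_vF=F(\cdot+v)-F$. For an integer
$k\ge2$, a resolution $\delta\in(0,1)$, and $V$ uniform on the unit ball of
$\R^d$, define
\begin{align*}
 \Omega_\delta(h)&=\sum_m\E_V\int_{\R^d}|\Delta_{\delta V}^kh^{[m]}(x)|^2\,dx,\\
 [h]_\delta&=\|h\|_\infty+\max_m\sup_{|v|\le1}
   \frac{\|\Delta_v^2h^{[m]}\|_\infty}{\varpi(|v|\vee\delta)},
 \qquad \varpi(r)=\frac r{\log^2(e/r)}.
\end{align*}
The first quantity is a mean squared finite difference. The second measures
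slightly more than one derivative, at scales above $\delta$. Both are finite for
every bounded Borel map. For a constant $R$, the penalty is
\begin{equation}\label{eq:pen}
 \pen(h)=\Omega_\delta(h)+([h]_\delta-R)_+^2 .
\end{equation}
It is convex in $h$ and does not involve the data.

\subsection{Comparisons with other manifold estimators}

The exponent $(\eta+1)/(2\eta+d)$ was identified for Wasserstein estimation on a
known support by \citet{NWB}. \citet{Divol} attains it in $W_p$ on an unknown
manifold of positive reach, using local polynomials and a kernel estimator.
\citet{TY23} treat adversarial losses. Among trained models, the exponent is
known in $W_1$, up to logarithmic factors, for Wasserstein GANs \citep{SAL} and
for diffusion models \citep{TY24,Fu,Bonis}. The last of these papers controls
overfitting through derivatives of the score field. The penalty
\eqref{eq:pen} plays a similar role, but it acts on the generator, and only one
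noise level is used.

\section{Theory}\label{sec:theory}

We begin with a deterministic bound that holds for any architecture and then
specialize to ReLU networks. Appendices~\ref{app:transfer} and~\ref{app:main}
prove the two theorems. The supporting estimates are in
Appendices~\ref{app:smoothing}--\ref{app:interpolant}.

\subsection{Model}

Write $\mathcal C^r=B^r_{\infty,\infty}$ for the H\"older--Zygmund space, and
$C^j$ for the usual space when $j$ is an integer. Put $s=\eta+1$ and fix an
integer $k>s$.

\begin{assumption}[Source law]\label{A1}
For some $\eta>0$, $\pi\in\mathcal C^\eta(\cU)$ and
$0<\underline\pi\le\pi\le\overline\pi$.
\end{assumption}

\begin{assumption}[Transport class]\label{A2}
The observations are independent with law $P_{h^*}$, where, for fixed $B,b>0$,
the map $h^*$ belongs to
\[
 \cH_*=\bigl\{h:\cU\to\R^D:\ \|h\|_{\mathcal C^s}\le B,\quad
        |h(u)-h(u')|\ge b|u-u'|\ \text{ for all }u,u'\bigr\}.
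\]
\end{assumption}

Lower bounds on the reach and on the singular values of $Dh$ give a lower
Lipschitz bound. Hence $\cH_*$ contains the truth class of \citet{TS} for
suitable $B,b$. When $\eta<1$, it also allows supports of reach zero.

\subsection{General score-ERM transfer}

\begin{theorem}[Score interpolation to Wasserstein transfer]\label{thm:transfer}
Let Assumption~\ref{A1} hold and fix $R>0$. There are $C,\delta_0>0$ with the
following property. Let $0<\delta\le\delta_0$, $\delta\le\sigma\le1$, and
$h^*\in\cH_*$, and let $h,h'$ be Borel maps with $[h]_\delta\le R$ and
$\|h'-h^*\|_\infty\le\delta$. Then, for any points $X_1,\dots,X_n$,
\begin{equation}\label{eq:transfer}
\begin{split}
 W_2^2(P_h,P_{h^*})\le C\Bigl[\delta^{2s}&+\Omega_\delta(h)
   +\|h'-h^*\|_{L^2(\pi)}^2\\
   &+\delta^{-3d/2}e^{\tau/\delta^2}\{\cJ_n(h)+\cJ_n(h')\}^{1/2}\Bigr].
\end{split}
\end{equation}
\end{theorem}

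The first two terms account for structure below the resolution $\delta$. The
third is the statistical error: it measures how far the truth must be moved to
obtain a comparator $h'$ that fits the smoothed data. The last term is the cost
of undoing the Gaussian convolution at frequencies up to $1/\delta$.

\subsection{Penalized ReLU estimator}

Put $R_0=1+\sup\{[h]_\delta:h\in\cH_*,\ 0<\delta<1\}$, which is finite because
$s>1$. Fix $R\ge R_0$, $A\ge7$, and $\varepsilon>0$.

\begin{definition}[Penalized ReLU estimator]\label{def:est}
\leavevmode
\begin{enumerate}
\item \textbf{Candidate class.} Choose a fully connected architecture from
$\R^{d_0}$ to $\R^D$ with at least one hidden layer. Let $\cH$ consist of all
ReLU networks with this architecture and arbitrary real weights and biases,
restricted to $\cU$.
\item \textbf{Smoothing level.} Set $\tau=\delta^2\log n$, where
\begin{equation}\label{eq:range}
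 \delta\le n^{-\varepsilon},\qquad n\delta^{d\vee2}\ge n^{\varepsilon}.
\end{equation}
\item \textbf{Fit.} With $\lambda=n^{-A}$, let $\widehat h\in\cH$ be any
measurable choice such that
\begin{equation}\label{eq:erm}
 L_n(\widehat h)+\lambda\pen(\widehat h)
 \le\inf_{h\in\cH}\{L_n(h)+\lambda\pen(h)\}+3\lambda/n .
\end{equation}
\end{enumerate}
\end{definition}

The objective is continuous in the network parameters, so a measurable choice
can be made from a countable dense set.

\paragraph*{Design rationale.}
The loss determines the generated law at frequencies below $1/\delta$, and
$\Omega_\delta$ controls the higher frequencies. The second term of
\eqref{eq:pen} keeps a smoothed version of $\widehat h$ in a compact subset of
$C^1$. This prevents mass from escaping to places where the score loss cannot
detect it. A lower bound on the Jacobian of the smoothed map then follows from
the fit and need not be imposed.

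Define
\[
 v_n(\delta)=\frac1n\times
 \begin{cases}\delta^{2-d},&d\ge3,\\ \log(1/\delta),&d=2,\\ 1,&d=1.\end{cases}
\]

\begin{theorem}[Minimax rate for ReLU MAGT]\label{thm:main}
Suppose Assumptions~\ref{A1}--\ref{A2} hold. There are $a_0,C,n_0$, independent
of $\delta$ and of the architecture, such that if $n\ge n_0$ and every hidden
layer has width at least $n^{a_0}$, the estimator of Definition~\ref{def:est}
satisfies
\begin{equation}\label{eq:main}
 \sup_{h^*\in\cH_*}\E W_2^2(P_{\widehat h},P_{h^*})
 \le C\{\delta^{2(\eta+1)}+v_n(\delta)\}.
\end{equation}
In particular, $\delta\asymp n^{-1/(2\eta+(d\vee2))}$ satisfies
\eqref{eq:range} for small $\varepsilon$ and gives
\[
 \sup_{h^*\in\cH_*}\bigl\{\E W_2^2(P_{\widehat h},P_{h^*})\bigr\}^{1/2}
 \le C\begin{cases}
 n^{-(\eta+1)/(2\eta+d)},&d\ge3,\\
 (\log n/n)^{1/2},&d=2,\\
 n^{-1/2},&d=1.\end{cases}
\]
\end{theorem}

Some regularization is necessary for these architectures. The next statement is
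the familiar memorization effect; it rests on the ability of ReLU generators to
approximate discrete laws \citep{YLW}.

\begin{proposition}[Failure without the penalty]\label{prop:memorize}
Suppose Assumptions~\ref{A1}--\ref{A2} hold and every hidden layer has width at
least $2(n\vee D)$. For every sample, every $\tau>0$, and every minimizing
sequence $(h_j)$ of $L_n$ over $\cH$,
\[
 \liminf_{j\to\infty}W_2(P_{h_j},P_{h^*})\ge cn^{-1/d},
\]
where $c>0$ depends only on $\cU$, $\overline\pi$, and $b$.
\end{proposition}

\paragraph*{Remark on choosing the smoothing level.}
In \eqref{eq:main} the effective bandwidth is $\sigma/\sqrt{\log n}$. An almost
exact score fit recovers frequencies beyond $1/\sigma$, and for this reason the
logarithm in $\tau$ does not enter the rate. The penalty exponent $A$ affects
the constants and the required width, but it plays no part in the balance
between bias and variance.

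\paragraph*{Minimax comparison.}
Proposition~\ref{prop:lower} records the standard lower bound for $\cH_*$. It
shows that the order in Theorem~\ref{thm:main} cannot be improved when $d\ne2$.
Table~\ref{tab:compare} lists the closest results. We know of no earlier
logarithm-free $W_2$ guarantee at this rate for a globally trained ReLU
generator on an unknown manifold. The range $0<\eta<1$ includes supports that
are also outside the model of \citet{Divol}. In other respects the earlier
results are broader: \citet{Divol} covers all finite $p$ and unknown topology,
and \citet{SAL} also give a $W_1$ bound for noninjective generators.

\begin{table}[ht]
\centering\footnotesize
\caption{Guarantees for $d\ge3$, with $r_n=n^{-(\eta+1)/(2\eta+d)}$.}
\label{tab:compare}
\begin{tabularx}{\linewidth}{@{}*{4}{>{\raggedright\arraybackslash}X}@{}}
\toprule
\textbf{Reference}&\textbf{Metric and rate}&\textbf{Model}&\textbf{Estimator}\\
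\midrule
\citet{Divol}&$W_p$: $r_n$&Positive reach; integer support smoothness at least
$2\vee(\eta+1)$&Kernel estimator on a fitted manifold\\ \addlinespace
\citet{SAL}&$W_1$: $r_n(\log n)^C$&Latent torus; $\eta\ge1$&Wasserstein GAN\\
\addlinespace
\citet{TY24,Fu,Bonis}&$W_1$: $r_n(\log n)^C$&Smooth manifold&Reverse diffusion\\
\addlinespace
\citet{TS}&$W_2$: $r_n$&Positive reach; $\eta>2$&Pilot-localized spline-RePU
MAGT\\ \addlinespace
Theorem~\ref{thm:main}&$W_2$: $r_n$, in root mean square&Bi-Lipschitz transport;
$\eta>0$&Global penalized ReLU MAGT\\
\bottomrule
\end{tabularx}
\end{table}

\paragraph*{Proof strategy.}
On the true support, the ambient Fourier modes of frequency $O(1/\delta)$ lie
within any fixed power of $1/n$ of a space of dimension $O(\delta^{-d})$. We
perturb $\pi$ so that it matches the sample on this space, at squared transport
cost $O(v_n(\delta))$. This yields a comparator $h'$ with negligible
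$\cJ_n(h')$ and small penalty. Optimality passes both properties to
$\widehat h$, and Theorem~\ref{thm:transfer} finishes the proof.

\section{Discussion}\label{sec:discussion}

Single-level score matching can recover both the support and the density at the
minimax rate without a preliminary estimate of either. The architecture enters
only through uniform approximation of Lipschitz maps, so the argument applies
to other activations with that property.

The result is statistical. It assumes that \eqref{eq:erm} is solved and says
nothing about gradient descent. The width and anchor exponents are large and
have not been optimized. The constant depends on $D$ and comes partly from a
compactness argument. As in \citet{TS}, the latent manifold is given and the
optimal smoothing level depends on $\eta$. Proposition~\ref{prop:memorize} does
not decide whether an unpenalized network of carefully limited size can be
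minimax. Self-intersecting supports and noncompact base laws are not covered.

\section*{Supplementary Materials}
\appendix
\setcounter{lemma}{0}\setcounter{proposition}{0}\setcounter{equation}{0}
\renewcommand{\thelemma}{S\arabic{lemma}}
\renewcommand{\theproposition}{S\arabic{proposition}}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Proofs for Section~\ref{sec:theory}}

\paragraph*{Notation.}
Constants $c,C$ may change from line to line. They depend only on the model and
on the quantities declared fixed. We write $\dist$ for geodesic distance on
$\cU$ and $\nu F=\int F\,d\nu$. On $\cU$, $L^p$ norms are taken under $\pi$ or
volume, which are equivalent. For a kernel $S$ on $\R^q$, put
$S_r=r^{-q}S(\cdot/r)$. The spectrum of a function is the support of its Fourier
transform.

\paragraph*{Function-space conventions.}
For $h^*\in\cH_*$, differences of order $k$ and step $v$ are $O(|v|^s)$ in each
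chart \citep{Triebel}. Also, $\Omega_\delta^{1/2}$ is a seminorm bounded by
$C\|\cdot\|_2$. Therefore
\begin{equation}\label{eq:omega}
 \Omega_\delta(h')\le C\{\delta^{2s}+\|h'-h^*\|_2^2\}.
\end{equation}
Truncating chartwise Littlewood--Paley expansions at frequency $1/r$, for
$0<r\le1$, gives smooth $h_r^*$ and $\pi_r$ with
\begin{equation}\label{eq:jackson}
\begin{aligned}
 \|h^*-h_r^*\|_\infty&\le Cr^s,&\|h^*-h_r^*\|_{C^1}&\le Cr^\eta,
   &\|h_r^*\|_{C^k}&\le Cr^{s-k},\\
 \|\pi-\pi_r\|_{H^{-1}}&\le Cr^s,&\|\pi_r\|_\infty&\le C,
   &\|\pi_r\|_{C^{k-1}}&\le Cr^{s-k}.
\end{aligned}
\end{equation}
The Gagliardo--Nirenberg inequality \citep{Nirenberg} and H\"older's inequality
give, for $p\in\{2,\infty\}$ and $\sum_ij_i\le k-1$,
\begin{equation}\label{eq:GN}
 \Bigl\|\prod_i|D^{j_i}F_i|\Bigr\|_p
 \le C\sum_i\|F_i\|_{W^{k-1,p}}\prod_{l\ne i}\|F_l\|_\infty .
\end{equation}

\paragraph*{Proof roadmap.}
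The link between the loss and $W_2$ is the low-frequency discrepancy
\[
 \Gamma(h,h')=\sup_\varphi|P_h\varphi-P_{h'}\varphi|\le2,
\]
where $\varphi$ ranges over real Schwartz functions on $\R^D$ with
$\|\varphi\|_\infty\le1$ and spectrum in $\{|\xi|\le1/\delta\}$.
Appendix~\ref{app:smoothing} bounds $\Gamma$ by the loss, and
Appendix~\ref{app:inversion} bounds $W_2$ by $\Gamma$.
Appendix~\ref{app:interpolant} constructs the comparator. Lower bounds and
finite anchors are treated in Appendices~\ref{app:lower} and~\ref{app:anchor}.

\subsection{Proof of Theorem~\ref{thm:transfer}}\label{app:transfer}

Let $g$ be the smooth map associated with $h$ by Lemma~\ref{lem:smooth}. Both
$h$ and $h'$ are uniformly within $\delta\le\sigma$ of maps with bounded
Lipschitz constants, namely $g$ and $h^*$. Lemma~\ref{lem:fisher} therefore
gives
\[
 \Gamma(h,h')\le C\delta^{-d/2}e^{\tau/\delta^2}\{\cJ_n(h)+\cJ_n(h')\}^{1/2}.
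\]
By Lemma~\ref{lem:smooth} and $k>s$, the quantity $\mathfrak e$ in
Lemma~\ref{lem:inversion} satisfies
$\mathfrak e^2\le C\{\delta^{2s}+\Omega_\delta(h)+\|h'-h^*\|_2^2\}$.
Substituting both bounds into that lemma proves \eqref{eq:transfer}.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Call a class of bounded maps \emph{$a$-rich} if it contains zero and
approximates, within $n^{-a}$ in sup norm, every $F:\cU\to\R^D$ with
$\|F\|_\infty+\Lip(F)\le n^a$.

\paragraph*{Network approximation.}
Extend such an $F$ to a periodic function on $\R^{d_0}$ with fixed period, and
with sup norm and Lipschitz constant at most $Cn^a$. By Jackson's theorem it is
within $n^{-a}/2$ of a trigonometric polynomial of degree $O(n^{2a})$. This
polynomial has polynomially many terms $c\cos(\omega\cdot u+\theta)$, with
$|c|\le Cn^a$. Replace each by its piecewise linear interpolant in the scalar
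variable $\omega\cdot u$, on a polynomially fine mesh. The result is a ReLU
network with one hidden layer. Further layers can pass its output along through
$x=x_+-(-x)_+$. Thus $\cH$ is $a$-rich once its widths exceed a power of $n$
depending on $a$, and polynomially bounded weights suffice.

\paragraph*{Statistical estimation.}
Apply Proposition~\ref{prop:interpolant} with $a=A+3$, and choose $a_0$ so that
$\cH$ is $a'$-rich. On the event $\cE$, the resulting $h'\in\cH$ satisfies, for
large $n$,
\[
 [h']_\delta\le[h^*]_\delta+C\delta(\log n)^{-3}/\varpi(\delta)\le R .
\]
Hence $\pen(h')=\Omega_\delta(h')$. By \eqref{eq:omega}, this is at most
$C(\delta^{2s}+\Xi^2)$ and also at most $C\delta^2$. Now \eqref{eq:erm} gives
\[
 \cJ_n(\widehat h)+\lambda\pen(\widehat h)
 \le\lambda\{\Omega_\delta(h')+4/n\}\le\lambda .
\]
In particular,
\[
 \cJ_n(\widehat h)\le\lambda,\qquad[\widehat h]_\delta\le R+1,\qquad
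 \Omega_\delta(\widehat h)\le C(\delta^{2s}+\Xi^2+n^{-1}).
\]
Apply Theorem~\ref{thm:transfer} with $R+1$. Since $\delta^{-d}\le n$ and
$e^{\tau/\delta^2}=n$, its last term is at most $Cn^{5/2-A/2}\le C/n$. Therefore
\[
 \E\{\one_\cE W_2^2(P_{\widehat h},P_{h^*})\}\le C\{\delta^{2s}+v_n(\delta)\}.
\]

\paragraph*{Exceptional event.}
By \eqref{eq:score}, $\cJ_n(0)\le C\tau^{-2}\le Cn^2$. Comparison with the zero
network in \eqref{eq:erm} gives $\|\widehat h\|_\infty^2\le Cn^{A+2}$ for every
sample. Since $\mathbb P(\cE^c)\le n^{-A-3}$, the complement contributes at most
$C/n$. This proves \eqref{eq:main}.\qed

\subsection{Smoothing and low-frequency estimates}\label{app:smoothing}

\begin{lemma}[Smooth part of a candidate]\label{lem:smooth}
For each $R$ there is a compact set $\mathcal G\subset C^1(\cU;\R^D)$ such that,
for all small $\delta$, every $h$ with $[h]_\delta\le R$ admits a smooth
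$g\in\mathcal G$ with
\[
 \|h-g\|_\infty\le\delta,\qquad
 \|h-g\|_2+\delta^k\|g\|_{H^k}\le C\{\delta^k+\Omega_\delta(h)^{1/2}\}.
\]
\end{lemma}

\begin{proof}
Let $\vartheta$ be a smooth even probability density supported in the unit ball.
Put
\[
 g_m=\sum_{j=1}^k(-1)^{j+1}\binom kj\vartheta_{j\delta}*h^{[m]},\qquad
 g=\sum_mg_m\circ\kappa_m^{-1}.
\]
Then $h^{[m]}-g_m=(-1)^k\int\Delta_{\delta v}^kh^{[m]}\vartheta(v)\,dv$. This
gives the $L^2$ bound and $\|h-g\|_\infty\le C\varpi(\delta)\le\delta$. The
Fourier multiplier defining $g_m$ is a Schwartz function of $\delta\xi$, and
$\E|e^{i\delta\xi\cdot V}-1|^{2k}\asymp1\wedge|\delta\xi|^{2k}$. Plancherel's
identity gives the $H^k$ bound.

For $\delta\le|v|\le1$, we have $\|\Delta_v^2g_m\|_\infty\le C\varpi(|v|)$
directly. The kernel $D^2\vartheta$ is even with integral zero, so $D^2g_m$ is
an integral of second differences and
$\|D^2g_m\|_\infty\le C\varpi(\delta)/\delta^2$. Since $\varpi(r)/r^2$ decreases
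on $(0,1/e)$, the bound on $\Delta_v^2g_m$ extends to $|v|<\delta$. For $j\ge1$,
the $j$th Littlewood--Paley block of $g_m$ thus has sup norm at most
$C\varpi(2^{-j})$. By Bernstein's inequality its $C^1$ norm is at most $Cj^{-2}$
and its $C^2$ norm is at most $C2^j$. Hence the derivatives $Dg$ are uniformly
bounded and equicontinuous, and the Arzel\`a--Ascoli theorem applies.
\end{proof}

The next proof uses the usual variance decomposition for Gaussian mixtures, as
in \citet{BGMZ}.

\begin{lemma}[From the loss to low frequencies]\label{lem:fisher}
Let $\delta\le\sigma\le1$. Suppose each of $h,h'$ is uniformly within $\sigma$
of a map with Lipschitz constant at most a fixed $C_0$. Then
\[
 \Gamma(h,h')\le C\sigma^{-d/2}e^{\tau/\delta^2}\{\cJ_n(h)+\cJ_n(h')\}^{1/2}.
\]
\end{lemma}

\begin{proof}
Put $F=(p_n/p_h)^{1/2}$. By \eqref{eq:score}, $\log F$ is Lipschitz, so the
following Gaussian integrals are finite:
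\[
 \bar F(u)=\E F(h(u)+\sigma Z),\qquad G(u)^2=\E|\nabla F(h(u)+\sigma Z)|^2 .
\]
We have $\pi G^2=\cJ_n(h)/4$. The Gaussian Poincar\'e inequality gives
$\Var F(h(u)+\sigma Z)\le\tau G(u)^2$. If $\dist(u,u')\le2\sigma$, then
$|h(u)-h(u')|\le C\sigma$. Cauchy--Schwarz and the formula for the $\chi^2$
divergence between two Gaussians then give
\[
 |\bar F(u')-\bar F(u)|^2\le\bigl(e^{|h(u)-h(u')|^2/\tau}-1\bigr)\tau G(u)^2
 \le C\tau G(u)^2 .
\]
Every ball of radius $\sigma$ contains a point with
$G(u)^2\le C\sigma^{-d}\cJ_n(h)$. The oscillation of $\bar F$ on that ball is
therefore at most $C\sigma^{1-d/2}\cJ_n(h)^{1/2}$. Any two points are joined by
a chain of at most $C/\sigma$ such balls. By the Hellinger bound for total
variation,
\[
 \tfrac14\|p_n-p_h\|_1^2\le1-\Bigl(\int\sqrt{p_np_h}\Bigr)^2=\Var_{p_h}F
 \le\tau\,\pi G^2+\Var_\pi\bar F\le C\sigma^{-d}\cJ_n(h).
\]
The same holds for $h'$.

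Let $\zeta$ be a smooth even cutoff, equal to one on the unit ball and supported
in the ball of radius $5/4$. Let $\Upsilon$ have Fourier transform
$\zeta(\delta\xi)e^{\tau|\xi|^2/2}$. With $\theta=\tau/\delta^2$, rescaling and
$D+1$ integrations by parts give
$\|\Upsilon\|_1\le C(1+\theta)^{D+1}e^{25\theta/32}\le Ce^\theta$. Every
$\varphi$ in the definition of $\Gamma$ equals $\phi_\tau*\Upsilon*\varphi$.
Hence $\Gamma(h,h')\le Ce^\theta\|p_h-p_{h'}\|_1$.
\end{proof}

We also need the flow of \citet{Moser}; the $L^2$ part of the next lemma is the
comparison of $W_2$ with $H^{-1}$ in \citet{Peyre}.

\begin{lemma}[Flow coupling]\label{lem:flow}
Let $\rho_0,\rho_1\ge c_0>0$ be bounded probability densities on $\cU$, and put
$\bv=\nabla(-\Delta_\cU)^{-1}(\rho_1-\rho_0)$. They have a coupling $(U,U')$
with
\[
 \E\dist(U,U')^2\le C\|\bv\|_2^2,\qquad
 \dist(U,U')\le C\|\bv\|_\infty\quad\text{almost surely}.
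\]
Moreover, $\|\bv\|_2\le C\|\rho_1-\rho_0\|_{H^{-1}}$.
\end{lemma}

\begin{proof}
For smooth densities, $\rho_t=(1-t)\rho_0+t\rho_1$ solves the continuity
equation with velocity $\bv/\rho_t$. Its flow gives both bounds. In general,
smooth the densities by the heat semigroup. This preserves the lower bound, and
the fields converge uniformly by $W^{2,p}$ regularity with $p>d$. Take a weak
limit of the couplings. The last assertion is the energy estimate for
$\Delta_\cU$.
\end{proof}

\subsection{From low frequencies to Wasserstein distance}\label{app:inversion}

\citet{SAL} and \citet{Steph} bound strong distances between regular manifold
laws by weaker ones, up to logarithms. The next lemma is an inequality of this
kind for $W_2$, with no logarithm and no geometric assumption on the candidate.
As in \citet{TS}, the error is split into a normal part and a density part.

\begin{lemma}[Inversion]\label{lem:inversion}
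Fix a compact set $\mathcal G\subset C^1(\cU;\R^D)$, and let $\delta$ be small.
Let $h^*\in\cH_*$, let $g\in\mathcal G$ be smooth, and suppose
$\|h-g\|_\infty\le\delta$ and $\|h'-h^*\|_\infty\le\delta$. Put
$\Gamma=\Gamma(h,h')$ and
\[
 \mathfrak e=\delta^s+\delta^k\|g\|_{H^k}+\|h-g\|_2+\|h'-h^*\|_2 .
\]
Then $W_2^2(P_h,P_{h^*})\le C(\mathfrak e^2+\delta^{-d}\Gamma)$.
\end{lemma}

\begin{proof}
The $C^1$ closure $\overline{\cH}_*$ is compact and consists of embeddings. By a
finite covering, it suffices to prove the bound, for small $\delta$, when
$(h^*,g)$ lies in some $C^1$ neighborhood of a given pair
$(h_0,g_0)\in\overline{\cH}_*\times\mathcal G$.

If $P_{h_0}\ne P_{g_0}$, a fixed Schwartz function with compact spectrum
separates the two laws. Then $\Gamma\ge c$ on a neighborhood, for small
$\delta$, and the bound holds because $W_2$ is bounded. Assume from now on that
$P_{h_0}=P_{g_0}$.

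\emph{Step 1: nondegeneracy.}
The two laws have the same support $\mathcal M=h_0(\cU)$. Thus
$T=h_0^{-1}\circ g_0$ is a $C^1$ map that preserves $\pi$. For every closed ball
$E\subset\cU$, the area formula gives
\[
 \pi(E)\le\pi\{T^{-1}(TE)\}=\pi(TE)\le\overline\pi\int_E|\det DT| .
\]
Hence $|\det DT|\ge\underline\pi/\overline\pi$ everywhere.

Extend $h_0^{-1}$ to a $C^1$ map $\R^D\to\R^{d_0}$, mollify it, and project onto
$\cU$. This gives a fixed smooth submersion $\Pi:\mathcal O\to\cU$ on an open set
$\mathcal O\supset\mathcal M$, with $\Pi\circ h_0$ so close to the identity in
$C^1$ that it is a diffeomorphism. Then $\Pi\circ g_0=\Pi\circ h_0\circ T$ is a
local diffeomorphism. Fix $\chi\in C_c^\infty(\mathcal O)$ equal to one near
$\mathcal M$, and put $g^*=h_\delta^*$.

Take the neighborhood, a radius $r_0>0$, and $\delta$ small. Then $\Pi\circ g^*$
is a diffeomorphism. Moreover, for $G\in\{g,g^*\}$ and $|z|\le r_0$, we have
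$\chi=1$ near $G(\cU)+z$, and $T_z=\Pi(G+z)$ has uniformly bounded $DT_z$ and
$(DT_z)^{-1}$. Since $\cU$ is compact and connected, $T_z$ is a covering map. Its
number of sheets is $\int|\det DT_z|/\mathrm{vol}(\cU)\le C$. Consequently,
\begin{equation}\label{eq:cover}
 (T_z)_\#\pi\text{ has density in }[c,C],\qquad
 \|\psi\circ T_z\|_{H^1}\le C\|\psi\|_{H^1}.
\end{equation}
Finally, fix a real even Schwartz kernel $S$ on $\R^D$ whose Fourier transform
equals one near zero and is supported in $\{|\xi|\le1/2\}$. Convolution with
$S_\delta$ reproduces polynomials.

\emph{Step 2: normal error.}
Put
\[
 \Psi=g^*\circ(\Pi\circ g^*)^{-1},\qquad
 \mathsf n(x)=\chi(x)\{x-\Psi(\Pi(x))\}.
\]
Then $\mathsf n\circ g^*=0$, and $\Psi$ and $\mathsf n$ are bounded in $C^1$. By
the chain rule, each $D^j\Psi$ with $1\le j\le k$ is a sum of bounded factors
times products $\prod_iD^{j_i}(Dg^*)$ with $\sum_ij_i\le j-1$. Equations
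\eqref{eq:jackson} and \eqref{eq:GN} give
$\|\mathsf n\|_{C^k}\le C\delta^{s-k}$. By Taylor's formula,
$\widetilde{\mathsf n}=S_\delta*\mathsf n$ satisfies
$\|\widetilde{\mathsf n}-\mathsf n\|_\infty\le C\delta^s$.

It follows that
$\|\widetilde{\mathsf n}\circ h'\|_2\le C(\delta^s+\|h'-g^*\|_2)\le C\mathfrak e$.
The Schwartz function $|\widetilde{\mathsf n}|^2$ is bounded by $C$ and has
spectrum in $\{|\xi|\le1/\delta\}$. Hence
$\|\widetilde{\mathsf n}\circ h\|_2^2\le C(\mathfrak e^2+\Gamma)$, and
\begin{equation}\label{eq:normal}
 \|g-\Psi\circ\Pi\circ g\|_2=\|\mathsf n\circ g\|_2
 \le C(\mathfrak e+\Gamma^{1/2}).
\end{equation}

\emph{Step 3: density error.}
Let $\psi\in C^\infty(\cU)$ with $\|\psi\|_{H^1}\le1$. Put
$f=\chi\cdot(\psi\circ\Pi)$ and $\varphi=S_\delta*f$. The local normal form of a
submersion gives $\|f\|_{H^1(\R^D)}\le C$, and shows that the integral of $f^2$
over any cube of side $\delta$ is at most $C\delta^{D-d}$. Summing over such
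cubes,
\[
 |\varphi|^2\le C\,|S_\delta|*f^2\le C\delta^{-d},\qquad\text{so}\qquad
 |P_h\varphi-P_{h'}\varphi|\le C\delta^{-d/2}\Gamma .
\]
We claim that, for $(H,G)=(h,g)$ and for $(H,G)=(h',g^*)$,
\begin{equation}\label{eq:two}
 |P_H\varphi-P_G\varphi|\le C\mathfrak e,\qquad
 |P_G\varphi-P_Gf|\le C\mathfrak e .
\end{equation}

For the first bound, note that $\|H-G\|_\infty\le2\delta$. With the rapidly
decreasing kernel $\bar S(z)=\sup_{|w|\le2}|S(z-w)|$,
\[
 |\varphi(H)-\varphi(G)|\le|H-G|\int\bar S_\delta(z)|\nabla f(G+z)|\,dz .
\]
The part of the integral over $|z|\le r_0$ is bounded in $L^2(\pi)$, by
\eqref{eq:cover} and Minkowski's inequality. The rest is uniformly bounded, by
Cauchy--Schwarz in $z$. This proves the first bound.

For the second, put $I(z)=\int_\cU(\psi\circ T_z)\,\pi_\delta$. By
\eqref{eq:jackson} and \eqref{eq:cover},
\begin{equation}\label{eq:I}
 |\pi\{f(G+z)\}-I(z)|\le C\delta^s,\qquad|z|\le r_0 .
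\end{equation}
The vector fields $V_i=(DT_z)^{-1}\partial_{z_i}T_z$ satisfy
$\partial_{z_i}(\psi\circ T_z)=V_i\cdot\nabla(\psi\circ T_z)$. Integrating by
parts on $\cU$ gives
\[
 \partial^\alpha I(z)=\int(\psi\circ T_z)\,a_\alpha,\qquad a_0=\pi_\delta,\qquad
 a_{\alpha+e_i}=\partial_{z_i}a_\alpha-\operatorname{div}(a_\alpha V_i).
\]
Each $V_i$ is a fixed smooth function of $(u,z,G(u),DG(u))$, and this argument
ranges over a compact set. For $|\alpha|\le k-1$, both $a_\alpha$ and
$\partial_za_\alpha$ are therefore sums of bounded factors times
\[
 D^{j_0}\pi_\delta\prod_{i\ge1}D^{j_i}(DG),\qquad\sum_{i\ge0}j_i\le k-1 .
\]
By \eqref{eq:GN}, their $L^2$ norms are at most $C\Lambda$, where
$\Lambda=\delta^{s-k}+\|G\|_{H^k}$. Take the last derivative without integrating
by parts:
\[
 \partial^{\alpha+e_i}I=\int\bigl\{a_\alpha V_i\cdot\nabla(\psi\circ T_z)
      +(\psi\circ T_z)\,\partial_{z_i}a_\alpha\bigr\}.
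\]
By \eqref{eq:cover}, all derivatives of $I$ through order $k$ are at most
$C\Lambda$ on $|z|\le r_0$.

Now $P_G\varphi=\int S_\delta(z)\,\pi\{f(G+z)\}\,dz$. On $|z|\le r_0$, use
\eqref{eq:I} and replace $I$ by its Taylor polynomial of degree $k-1$. The error
is at most $C(\delta^s+\delta^k\Lambda)$. On $|z|>r_0$, both the original
integrand and the polynomial contribute $O(\delta^k\Lambda)$, by the decay of $S$
and $\|f\|_2\le C$. The polynomial integrates to $I(0)=P_Gf+O(\delta^s)$. Since
$\delta^k\Lambda\le C\mathfrak e$, this proves \eqref{eq:two}.

\emph{Step 4: conclusion.}
We have $P_Gf=\pi(\psi\circ\Pi\circ G)$. Step~3 thus shows that the densities of
$\nu=(\Pi\circ g)_\#\pi$ and $\nu^*=(\Pi\circ g^*)_\#\pi$ differ by at most
$C(\mathfrak e+\delta^{-d/2}\Gamma)$ in $H^{-1}$. By \eqref{eq:cover} and
Lemma~\ref{lem:flow}, $W_2(\nu,\nu^*)$ has the same bound. Since
$\Psi_\#\nu^*=P_{g^*}$,
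\[
 W_2(P_h,P_{h^*})\le\|h-g\|_2+\|g-\Psi\circ\Pi\circ g\|_2
   +CW_2(\nu,\nu^*)+\|g^*-h^*\|_2 .
\]
Use \eqref{eq:normal}, square, and recall that $\Gamma\le2$.
\end{proof}

\subsection{Construction of the interpolating transport}\label{app:interpolant}

Throughout this subsection, \eqref{eq:range} holds, $\tau=\delta^2\log n$, $n$ is
large, and $v_n=v_n(\delta)$. The points $U_i=(h^*)^{-1}(X_i)$ are independent
with law $\pi$. Write $\widehat\pi$ for their empirical measure.

Cover $\cU$ by finitely many smoothly embedded copies of $[0,1]^d$ with disjoint
interiors, obtained by subdividing a smooth triangulation. Images of dyadic cubes
of side $r$ have mass comparable to $r^d$ and diameter at most $Cr$. Assign their
boundaries so that they form nested partitions. We use two dyadic sides,
\[
 \ell\asymp\delta\log n\quad\text{(\emph{blocks} $\sB$)},\qquad
 \ell_1\asymp\delta(n\delta^d)^{-1/(2d)}\quad\text{(\emph{cells} $\sC$)}.
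\]
By \eqref{eq:range}, both $\ell_1/\delta$ and $1/(n\ell_1^d)$ are at most
$n^{-c}$.

\begin{lemma}[Intrinsic dimension of the Fourier modes]\label{lem:features}
Fix $a,L\ge1$. There are $N_0\le C(\log n)^d$ and deterministic maps
$\Phi_\sB:\cU\to[-1,1]^{N_0}$, vanishing off $\sB$ and having $\one_\sB$ as a
coordinate, with the following property. The stacked map $\Phi=(\Phi_\sB)_\sB$ has
dimension $N\le C\delta^{-d}$, and for each $|\xi|\le L/\delta$ there is
$c_\xi\in\mathbb C^N$ with
\[
 |c_\xi|\le n^C,\qquad\|e^{i\xi\cdot h^*}-c_\xi^\top\Phi\|_\infty\le n^{-a}.
\]
\end{lemma}

\begin{proof}
Use rescaled coordinates $x\in[0,1]^d$ on a block. A Taylor expansion of
$h_\ell^*$ and \eqref{eq:jackson} give $h^*=y_0+G(x)+r(x)$. Here $G$ is a
polynomial of degree less than $k$ with coefficients $O(\ell)$, and
$|r|\le C\ell^s\le\delta n^{-c}$.

The coefficients of $\xi\cdot G$ have absolute sum at most $C\log n$. The
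exponential series for $e^{i\xi\cdot G}$, truncated at order
$m_1=\lceil C'\log n\rceil$, has error at most $n^{-a}/3$ when $C'$ is large. It
is a polynomial of degree at most $km_1$, whose coefficients have absolute sum at
most $n^C$. Since $|\xi\cdot r|\le Ln^{-c}$, the series for $e^{i\xi\cdot r}$
reaches the same accuracy at a fixed order $m_2$. Take as coordinates the
monomials $x^\alpha(r/\delta)^{\alpha'}$ with $|\alpha|\le km_1$ and
$|\alpha'|\le m_2$. There are $O\{(\log n)^d\}$ of them on each of
$O(\ell^{-d})$ blocks.
\end{proof}

We next match the sample on these features by a linear reweighting, as in survey
calibration \citep{DS}. The features can be badly conditioned, so we first remove
points of high leverage, following the idea of \citet{DV}. Green's function is
used for the variance bound in the spirit of \citet{Divol}.

\begin{lemma}[Moment matching at small transport cost]\label{lem:match}
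Fix $a,L\ge1$. There are an event $\cE$ with $\mathbb P(\cE^c)\le n^{-a}$ and a
random variable $\Xi_0$ with $\E(\one_\cE\Xi_0^2)\le Cv_n$ for which the
following holds. On $\cE$ there are a probability law $Q$ on $\cU$ and a coupling
$\mathsf P$ of $\pi$ and $Q$ such that
\begin{gather}
 |(Q-\widehat\pi)e^{i\xi\cdot h^*}|\le Cn^{-a}\qquad(|\xi|\le L/\delta),
   \label{eq:match}\\
 \|\dist\|_{L^2(\mathsf P)}\le\Xi_0,\qquad
 \|\dist\|_{L^\infty(\mathsf P)}\le C\delta(\log n)^{-3}.\label{eq:cost}
\end{gather}
\end{lemma}

\begin{proof}
Take $\Phi$ from Lemma~\ref{lem:features}. Put $\Theta=n(\log n)^{-d-7}$ and
$\gamma=n^{-C_1}$, where $C_1$ is a large constant chosen in Step~2.

\emph{Step 1: trimming.}
On each block, start from $E_0=\sB$ and define
\[
 \bM_j=\gamma I+\int_{E_j}\Phi_\sB\Phi_\sB^\top\,d\pi,\qquad
 E_{j+1}=\{u\in E_j:\Phi_\sB(u)^\top\bM_j^{-1}\Phi_\sB(u)\le\Theta\}.
\]
Concavity of $\log\det$ gives
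\[
 \Theta\,\pi(E_j\setminus E_{j+1})
 \le\operatorname{tr}\{\bM_j^{-1}(\bM_j-\bM_{j+1})\}
 \le\log\det\bM_j-\log\det\bM_{j+1}.
\]
The right sides sum to at most $N_0\log(1+1/\gamma)$. Let $E$ be the union over
blocks of $\bigcap_jE_j$, and let $\bM=\gamma I+\int_E\Phi\Phi^\top d\pi$. This
matrix is block diagonal, and $E$ and $\bM$ are deterministic. Passing to the
limit in $j$,
\begin{equation}\label{eq:trim}
 \Phi^\top\bM^{-1}\Phi\le\Theta\ \text{ on }E,\qquad
 \pi(\sB\setminus E)\le C(\log n)^{2d+8}/n .
\end{equation}
Put $\sK(u,u')=\one_E(u)\one_E(u')\Phi(u)^\top\bM^{-1}\Phi(u')$. The integral
operator $\sK$ on $L^2(\pi)$ has the same nonzero eigenvalues as
$I-\gamma\bM^{-1}$. Hence
\begin{equation}\label{eq:K}
 0\le\sK\le I,\qquad\iint\sK^2\,d\pi\,d\pi\le N,\qquad
 \int\sK(u,\cdot)^2\,d\pi\le\sK(u,u)\le\Theta .
\end{equation}

\emph{Step 2: reweighting.}
Define
\[
 Y=(\widehat\pi-\pi)(\one_E\Phi),\qquad f=\one_E\Phi^\top\bM^{-1}Y,\qquad
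 Q^\circ=(\one_E+f)\pi+\one_{E^c}\widehat\pi .
\]
Then $(Q^\circ-\widehat\pi)\Phi=-\gamma\bM^{-1}Y$. By \eqref{eq:trim},
$|\bM^{-1/2}Y|\le2\sqrt\Theta$, so this vector has norm at most
$2\sqrt{\gamma\Theta}$. Choose $C_1$ so large that the total mass $\mathfrak m$
of $Q^\circ$ satisfies $|\mathfrak m-1|\le n^{-a}$, and that
$|c_\xi^\top(Q^\circ-\widehat\pi)\Phi|\le n^{-a}$ for all $|\xi|\le L/\delta$.

Each coordinate of $\one_E\bM^{-1/2}\Phi$ has second moment at most one and is
bounded by $\sqrt\Theta$. Apply Bernstein's inequality and a union bound. With
probability at least $1-n^{-a}/2$, every coordinate of $\bM^{-1/2}Y$ is
$O\{(\log n/n)^{1/2}\}$, and
$\widehat\pi(\sB\setminus E)\le C(\log n)^{2d+8}/n$ for every block. Call this
event $\cE_1$. Only $N_0$ coordinates contribute to $f$ at any point, so on
$\cE_1$
\begin{equation}\label{eq:small}
\begin{gathered}
 \|f\|_\infty\le C(\Theta N_0\log n/n)^{1/2}\le C(\log n)^{-3},\\
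 (\widehat\pi+\pi)(E^c)\le C\delta^{-d}(\log n)^{2d+8}/n .
\end{gathered}
\end{equation}
Thus $Q=Q^\circ/\mathfrak m$ is a probability law on $\cE_1$, and it satisfies
\eqref{eq:match}.

Spread the trimmed part over cells by setting
\[
 f_1=\sum_\sC\one_\sC\frac{(\widehat\pi-\pi)(\sC\setminus E)}{\pi(\sC)},\qquad
 w=1+f+f_1 .
\]
The measures $w\pi$ and $Q^\circ$ give the same mass to each cell. On $\cE_1$,
$\|f_1\|_\infty\le C(\log n)^{2d+8}/(n\ell_1^d)\le n^{-c}$. By
\eqref{eq:small}, $\|f_1\|_2^2\le\|f_1\|_\infty\|f_1\|_1\le\delta^{-d}/n$. Also
$f(u)=(\widehat\pi-\pi)\sK(u,\cdot)$, so $\E\|f\|_2^2\le N/n$ by \eqref{eq:K}.
In summary,
\begin{equation}\label{eq:w}
 \|w-1\|_\infty\le C(\log n)^{-3}\ \text{ on }\cE_1,\qquad
 \E(\one_{\cE_1}\|w-1\|_2^2)\le C\delta^{-d}/n .
\end{equation}

\emph{Step 3: the flux.}
The Green function of $-\Delta_\cU$ satisfies
$|\nabla_x\mathsf G(x,y)|\le C\dist(x,y)^{1-d}$; see
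\citet[Theorem~4.13]{Aubin}, the case $d=1$ being explicit. The field of
Lemma~\ref{lem:flow} for the pair $\pi$, $w\pi/\mathfrak m$ is
\[
 \bv(x)=\int\nabla_x\mathsf G(x,y)\{w(y)/\mathfrak m-1\}\,\pi(dy).
\]
On $\cE_1$, replacing $\mathfrak m$ by one changes $\bv$ uniformly by
$O(n^{-a})$. Split the resulting integral into $\bv_{\rm near}$, over
$\dist(x,y)\le\delta$, and the remainder $\bv_{\rm far}$. Schur's test gives
\begin{equation}\label{eq:near}
 \|\bv_{\rm near}\|_p\le C\delta\|w-1\|_p,\qquad p\in\{2,\infty\}.
\end{equation}

Let $\psi_x=\nabla_x\mathsf G(x,\cdot)\one\{\dist(x,\cdot)>\delta\}$. Then
$\|\psi_x\|_2^2\le Cnv_n$ and $\|\psi_x\|_\infty\le C\delta^{1-d}$. Let
$\bar\psi_x$ be its cellwise $\pi$-average. By the definitions of $f$ and $f_1$,
\[
 \bv_{\rm far}(x)=(\widehat\pi-\pi)(\sK\psi_x+\one_{E^c}\bar\psi_x).
\]
The function on the right is deterministic. By \eqref{eq:K}, its $L^2$ norm is at
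most $2\|\psi_x\|_2$ and its sup norm is at most
$\sqrt\Theta\|\psi_x\|_2+C\delta^{1-d}$. Thus $\E\|\bv_{\rm far}\|_2^2\le Cv_n$.
With \eqref{eq:w}, \eqref{eq:near}, and $\delta^{2-d}/n\le v_n$, this gives
\[
 \E(\one_{\cE_1}\|\bv\|_2^2)\le Cv_n .
\]
Next apply Bernstein's inequality on a $\delta^4$-net of $\cU$, which has
polynomial size. With probability at least $1-n^{-a}/2$, at every net point,
\[
 |\bv_{\rm far}(x)|\le C\log n\,(\sqrt{v_n}+\delta^{1-d}/n)\le\delta n^{-c},
\]
where the last step uses \eqref{eq:range}. Let $\cE$ be the intersection of this
event with $\cE_1$. On $\cE$, elliptic $W^{2,p}$ regularity bounds the
$1/2$-H\"older norm of $\bv$ by a constant. Hence
$\|\bv\|_\infty\le C\delta(\log n)^{-3}$ on $\cE$.

\emph{Step 4: the coupling.}
Couple $\pi$ with $w\pi/\mathfrak m$ by Lemma~\ref{lem:flow}. Couple
$w\pi/\mathfrak m$ with $Q$ by fixing their common mass and moving the rest
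within cells. The second coupling moves mass at most $C(\widehat\pi+\pi)(E^c)$
through a distance at most $C\ell_1\le C\delta n^{-c}$. By \eqref{eq:small}, its
squared cost is at most $\delta^{2-d}/n\le v_n$. Gluing the two couplings proves
\eqref{eq:cost} with $\Xi_0=C(\|\bv\|_2+\sqrt{v_n})$.
\end{proof}

\begin{proposition}[Interpolating transport]\label{prop:interpolant}
For each fixed $a\ge1$ there is $a'$ with the following property. For all large
$n$, uniformly in $h^*\in\cH_*$, there are an event $\cE$ with
$\mathbb P(\cE^c)\le n^{-a}$ and a random variable $\Xi$ with
$\E(\one_\cE\Xi^2)\le Cv_n$ such that, on $\cE$, every $a'$-rich class contains a
map $h'$ with
\[
 \cJ_n(h')\le n^{-a},\qquad\|h'-h^*\|_\infty\le C\delta(\log n)^{-3},\qquad
 \|h'-h^*\|_2\le\Xi .
\]
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:match} with exponent $a_1=a+D+10$ and $L=2\sqrt{a_1}$.

\emph{From the coupling to a map.}
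Partition $\cU$ into dyadic cubes $F_i$ of side $r\asymp n^{-a_1}$, and choose
$u_i\in F_i$. Slice $F_i$ along its first coordinate into boxes $F_{ij}$ of
$\pi$-mass $\mathsf P(F_i\times F_j)$, omitting boxes of mass zero. Define
\[
 h^\circ=h^*+\sum_{i,j}\{h^*(u_j)-h^*(u_i)\}\beta_{ij},\qquad
 \beta_{ij}=1\wedge\frac{\dist(\cdot,\cU\setminus F_{ij})}{r^{2d+1}} .
\]
At most one $\beta_{ij}$ is nonzero at any point. Thus
$\Lip(h^\circ)\le Cr^{-2d-1}$, and \eqref{eq:cost} gives
\[
 \|h^\circ-h^*\|_\infty\le C\delta(\log n)^{-3},\qquad
 \|h^\circ-h^*\|_2\le C(\Xi_0+r).
\]
There are $O(r^{-2d})$ boxes, and the part of each where $\beta_{ij}<1$ has mass
$O(r^{2d+1})$. On the rest of $F_{ij}$, $|h^\circ-h^*(u_j)|\le Cr$. Hence
$W_1(P_{h^\circ},h^*_\#Q)\le Cr$. For $a'=(2d+2)a_1$, an $a'$-rich class contains
$h'$ with $\|h'-h^\circ\|_\infty\le r$. This map satisfies the two norm bounds,
with $\Xi=C(\Xi_0+r)$.

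\emph{The loss.}
By \eqref{eq:match}, the characteristic functions of $P_{h'}$ and $P_n$ differ by
at most $Cn^{-a_1}/\delta$ on $|\xi|\le L/\delta$. Outside this ball,
$e^{-\tau|\xi|^2/2}\le n^{-a_1}e^{-\tau|\xi|^2/4}$. Fourier inversion and
$\sigma\ge\delta$ give
\[
 \|p_n-p_{h'}\|_{C^1(\R^D)}\le C\delta^{-D-2}n^{-a_1}.
\]
Both unsmoothed laws are supported in a fixed ball, say of radius $R_1$. By
\eqref{eq:score}, the difference of the two scores is at most $C/\tau$
everywhere, and $|\nabla\log p_{h'}|\le C/\tau$ on $\{|y|\le R_1+1\}$. On that
ball use
\[
 p_n(\nabla\log p_n-\nabla\log p_{h'})
 =\nabla(p_n-p_{h'})-(p_n-p_{h'})\nabla\log p_{h'} .
\]
Its complement has $p_n$-mass at most $\mathbb P(\sigma|Z|>1)$. Since
$\delta\ge n^{-1/2}$ and $\tau\le n^{-2\varepsilon}\log n$,
\[
 \cJ_n(h')\le C\tau^{-2}\{\delta^{-D-2}n^{-a_1}+e^{-c/\tau}\}\le n^{-a}.\qedhere
\]
\end{proof}

\subsection{Lower bounds}\label{app:lower}

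The following is the usual Assouad argument, as in \citet{NWB}, \citet{Divol},
and \citet{TS}. We include it to check that the alternatives belong to $\cH_*$
for every $\eta>0$.

\begin{proposition}[Minimax lower bound]\label{prop:lower}
Let Assumption~\ref{A1} hold, suppose $\cU$ embeds smoothly in $\R^D$, and let
$B$ and $1/b$ be large enough. For all large $n$, every estimator
$\widetilde P$ satisfies
\[
 \sup_{h^*\in\cH_*}\E W_2(\widetilde P,P_{h^*})
 \ge c\,\bigl(n^{-(\eta+1)/(2\eta+d)}\vee n^{-1/2}\bigr).
\]
\end{proposition}

\begin{proof}
Put $r=n^{-1/(2\eta+d)}$. In a fixed bounded part of one chart, choose
$J\asymp r^{-d}$ disjoint cubes of side $r$ with centers $x_j$. Let $\zeta\ge0$
be a nonzero smooth function supported in $(-1/4,1/4)^d$. For
$\omega\in\{0,1\}^J$, put
\[
 T_\omega(x)=x+r^s\sum_j\omega_j\zeta\{(x-x_j)/r\}e_1 .
\]
For large $n$ this is a diffeomorphism that preserves each cube and its middle
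half. Let $h_0$ be a smooth embedding. The difference $h_0\circ T_\omega-h_0$ has
sup norm $O(r^s)$, $C^1$ norm $O(r^\eta)$, and $C^k$ norm $O(r^{s-k})$. Thus
$h_0\circ T_\omega\in\cH_*$.

The density $\pi$ is H\"older with exponent $\eta/s$. Flipping $\omega_j$
therefore changes the density of $(T_\omega)_\#\pi$ by $O(r^\eta)$, on one cube
only. The squared Hellinger distance is $O(r^{2\eta+d})=O(1/n)$. Take a uniformly
Lipschitz test function supported in cube $j$ and equal to $(x-x_j)\cdot e_1$ on
its middle half. The flip changes its mean by at least $cr^{s+d}$. Signed sums of
these functions show that
\[
 W_1(P_{h_0\circ T_\omega},P_{h_0\circ T_{\omega'}})
 \ge cr^{s+d}\sum_j|\omega_j-\omega_j'| .
\]
Assouad's lemma \citep[Theorem~2.12]{Tsybakov} gives the lower bound $cr^s$. This
is the claim for $d\ge2$.

For $d=1$, let $F:\cU\to\R/\mathbb Z$ be the distribution function of $\pi$,
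which is a $\mathcal C^s$ diffeomorphism. Let $h_1$ be a smooth embedding of
$\R/\mathbb Z$. The laws generated by $h_1\circ F$ and
$h_1\circ(\mathrm{id}+n^{-1/2}\zeta)\circ F$ have squared Hellinger distance
$O(1/n)$ and $W_1$ distance at least $cn^{-1/2}$. The two-point bound completes
the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:memorize}]
By Fubini's theorem applied to two independent copies of $U$, the variable
$e\cdot U$ has no atoms for almost every direction $e$. Split its range into $n$
intervals of mass $1/n$ and send the $i$th to $X_i$. Replacing the jumps by steep
linear pieces gives networks in $\cH$ whose laws converge weakly to $P_n$, with
uniformly bounded supports. Dominated convergence gives $\inf_\cH\cJ_n=0$. Hence
$\cJ_n(h_j)\to0$.

Take a subsequence along which $W_2(P_{h_j},P_{h^*})$ tends to its lower limit,
which we may assume finite. The laws are tight, so a further subsequence
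converges weakly to some $Q$. Then $p_{h_j}$ and its gradient converge pointwise.
By Fatou's lemma, $\phi_\tau*Q$ and $p_n$ have the same score, so $Q=P_n$. Lower
semicontinuity bounds the lower limit below by $W_2(P_n,P_{h^*})$. Finally,
$P_{h^*}$ gives mass at most $Cr^d$ to each ball of radius $r$. At least half of
its mass therefore lies at distance $cn^{-1/d}$ or more from the sample.
\end{proof}

\subsection{Finite-anchor specialization}\label{app:anchor}

Draw anchors $U^{(1)},\dots,U^{(K)}\sim\pi$ and corruptions
$Z_1,\dots,Z_M\sim\mathcal N(0,I_D)$ once, independently of each other and of the
data. Let $\widetilde\mu_h$ be the posterior mean \eqref{eq:score} with $\pi$
replaced by the empirical anchor law $\widetilde\pi$. This is the Monte Carlo
estimator of \citet{TS}. Put
\[
 \widetilde L_n(h)=\frac1{nM\tau^2}\sum_{i=1}^n\sum_{l=1}^M
      |\widetilde\mu_h(X_i+\sigma Z_l)-X_i|^2 .
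\]

\begin{proposition}[Finite anchors and corruptions]\label{prop:anchor}
In the setting of Theorem~\ref{thm:main}, fix the depth and a sufficiently large
$a_2\ge a_0$. Let the widths lie in $[n^{a_0},n^{a_2}]$, and restrict all weights
and biases to $[-n^{a_2},n^{a_2}]$. There is $a_3$ such that, if $K,M\ge n^{a_3}$,
then \eqref{eq:main} holds for any measurable $\widehat h$ that minimizes
$\widetilde L_n+\lambda\pen$ over this class to within $\lambda/n$.
\end{proposition}

\begin{proof}
By Appendix~\ref{app:main}, the restricted class is still $a'$-rich. Its members
satisfy $\|h\|_\infty+\Lip(h)\le n^{C_2}$ for some $C_2$. For fixed $y$,
normalize the likelihood $u\mapsto\phi_\tau(y-h(u))$ to a function $q$ with
maximum one. Its Lipschitz constant is at most $\Lambda=n^C(1+|y|)$, so
$\pi q\ge c\Lambda^{-d}$. Since $\widetilde\pi\{q(h-\widetilde\mu_h(y))\}=0$,
\[
 |\mu_h(y)-\widetilde\mu_h(y)|
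 =\frac{|(\pi-\widetilde\pi)\{q(h-\widetilde\mu_h(y))\}|}{\pi q}
 \le n^C(1+|y|)^{d+1}W_1(\widetilde\pi,\pi).
\]
The matrix $\tau D\mu_h$ is a posterior covariance, so
$z\mapsto|\mu_h(X_i+\sigma z)-X_i|^2$ is $n^C$-Lipschitz. Let $\nu$ be the
standard Gaussian law and $\widetilde\nu$ the empirical law of the $Z_l$. Then
\[
 \sup_h|\widetilde L_n(h)-L_n(h)|
 \le n^C\Bigl\{W_1(\widetilde\pi,\pi)\int(1+|z|)^{d+1}\,d\widetilde\nu
       +W_1(\widetilde\nu,\nu)\Bigr\}.
\]
For a law on $\R^m$ with all moments finite, the expected $W_1$ error of $K$
independent draws is $O(K^{-1/(m+2)})$ \citep[Theorem~1]{FG}. By Markov's
inequality, for large $a_3$ the supremum exceeds $\lambda/n$ with probability at
most $n^{-2C_2-1}$. That event contributes $O(1/n)$ to the squared risk. On its
complement $\widehat h$ satisfies \eqref{eq:erm} for the restricted class, and
the proof in Appendix~\ref{app:main} applies unchanged.
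\end{proof}

\end{document}
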